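\documentclass[pre, amsmath, amssymb]{revtex4}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Optimal sleep with a finite tank and a switching time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

This paper extends Tannenbaum's theorem on the optimal filling and emptying of a tank, proposed as a model of sleep, to tanks with any capacity and any switching time. As in the original model, the two rates are constant and the resource follows a given on-off profile. We express the maximal output exactly as an optimum over discrete plans, and give a prescription that attains it. Let $\sigma$ be the time needed to switch to emptying and back. If there are $m$ periods of availability and every gap between them lasts at least $\sigma$, we find an optimal profile in $O(m \log^2 m)$ arithmetic operations. This threshold is sharp: for every fixed tank with rational parameters and $\sigma > 0$, and every $\theta < 1$, the problem is NP-hard when gaps as short as $\theta\sigma$ are allowed. For arbitrary gaps we give an approximation scheme whose additive error is independent of the horizon. We solve two periodic regimes in closed form. One exhibits daytime naps, and the other entire days of sleep.

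\end{abstract}

\maketitle

\section{Introduction}

One explanation of sleep is that the brain gathers material while it is available and processes it at other times. Tannenbaum \cite{TAN1} turned this idea into an optimization problem for a tank that can fill or empty, but not both at once. He proved that a simple rule maximizes the amount processed by a deadline: fill when there is resource, empty when there is none, and stop filling once the remaining time just suffices to empty the tank.

That theorem assumes an unlimited tank and instantaneous switching, and Ref.~\cite{TAN1} lists the removal of both assumptions as future work. The two effects pull in opposite directions. A finite tank calls for frequent sleep, while a switching time penalizes it.

In this paper we remove both assumptions together. We determine the maximal output, and a profile attaining it, for every capacity, switching time and on-off availability profile (Theorem~\ref{main}). If no night is shorter than the round-trip switching time $\sigma$, the optimum can be computed in nearly linear time (Theorem~\ref{fast}). In general it can be computed in time exponential only in the number of shorter nights, or approximated in polynomial time to within any fixed fraction of the output lost to one round trip (Theorem~\ref{general}). Unless $\mathrm{P} = \mathrm{NP}$, the threshold $\sigma > 0$ cannot be lowered for any tank with rational parameters, finite or not (Theorem~\ref{hard}).

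Several related models have been studied since Ref.~\cite{TAN1}. Its sequel \cite{TAN2} asks when separating tasks in time raises output. Lambers, Pendavingh, Spieksma and Swennenhuis \cite{LPSS} schedule jobs that heat and cool linearly below a temperature limit. This amounts to finite tanks with free switching and permanent availability. Schieber, Samineni and Vahidi \cite{SSV} give algorithms and hardness results for a device that either harvests a time-varying supply or runs unit jobs, with no storage limit or switching time. Kumar, Nasiri, Paul and Gopalakrishnan \cite{KNPG} include both a finite battery and a setup time, but their charger is always available, and their hardness results come from selecting and grouping indivisible jobs. We know of no earlier solution that combines a capacity, a switching time and intermittent availability.

Some of our tools are borrowed. The fast algorithm adapts the familiar device of storing a concave function by its breakpoints, and it merges search trees by the method of Farach and Thorup \cite{FT}. The algorithms for short nights use lists of undominated states and rounding, as for the knapsack problem \cite{NU, IK}.

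\section{Switching Times and the Grouping of Tasks}

A small example shows what a switching time changes. Let days and nights each last one unit, with resource available only by day. Let the tank hold three units, and fill and empty at unit rate. Suppose that falling asleep takes one unit of time, and that waking is immediate.

A system that sleeps once per day-night cycle spends half of each cycle switching. The best it can do in the long run is to fill for half a unit and empty for half a unit, so that it processes $1/2$ per cycle.

The system could instead fill on $[0,1]$ and $[2,3]$, fall asleep on $[3,4]$, and empty on $[4,6]$. It then ignores every third day, and yet processes $2/3$ per cycle. We will see that this rate is optimal. The decisions on different days are therefore coupled, and they include an integer choice of how often to switch.

\section{A Tank Filling Model with Capacity and Switching Time}

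\subsection{Model description}

We are given a horizon $T$ and an availability profile $\delta : [0,T] \to \{0,1\}$ with finitely many discontinuities. The tank has content $n_T$ and capacity $n_{\max} \in (0,\infty]$, and $n_P$ is the amount processed. The rates $r_f$ and $r_e$ are positive constants.

In fill mode, $n_T$ grows at rate $r_f \delta(t)$ unless the tank is full. In empty mode, material passes from $n_T$ to $n_P$ at rate $r_e$ unless the tank is empty. A switch to empty mode takes time $\tau_1 \geq 0$, and a switch back takes time $\tau_2 \geq 0$. Nothing flows during a switch. The system starts in fill mode with $n_T = n_P = 0$. A fill-empty profile is a finite sequence of switches, and its \emph{output} is $n_P(T)$. Ref.~\cite{TAN1} treats $n_{\max} = \infty$ and $\tau_1 = \tau_2 = 0$.

We write $u_+ = \max(u,0)$, measure the content by $x = n_T/r_e$, and set
\begin{gather*}
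\sigma = \tau_1 + \tau_2, \qquad L = T + \tau_2, \qquad \rho = \frac{r_f}{r_e}, \qquad \lambda = 1 + \rho, \qquad r = \frac{r_f}{\lambda} = \frac{r_f r_e}{r_f + r_e}, \\
c = \frac{n_{\max}}{r_e}, \qquad \gamma = \frac{c}{\rho}, \qquad K = c + \sigma, \qquad H = K + \gamma = \sigma + \lambda\gamma .
\end{gather*}
Thus $\gamma$ is the time needed to fill the tank, and $H$ is the length of a full cycle. For an unlimited tank we use the conventions $0 \cdot \infty = 0$ and $u/\infty = 0$.

Resource arriving after $T - \tau_1 = L - \sigma$ cannot be processed, so we set $\delta = 0$ from then until $L$. Ignoring isolated points, $\delta = 1$ exactly on the \emph{days} $(t_{j-1}, v_j)$, where
\[
0 \leq t_0 < v_1 < t_1 < \dots < v_m \leq t_m = L .
\]
(With no days the output is zero.) Day $j$ has length $a_j$, and is followed by the \emph{night} $[v_j, t_j]$ of length $b_j$. A night is \emph{short} if $b_j < \sigma$, and \emph{long} otherwise. The last night is always long.

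A \emph{nap} consists of a switch to empty mode, an emptying phase, and the switch back. A profile may be identified with a finite sequence of non-overlapping naps in $[0,L]$, of lengths $\ell_i \geq \sigma$. Let $A_i$ be the daylight in the waking period before nap $i$. In the units of $x$, the total intake $I_i$ and output $O_i$ at the end of nap $i$ satisfy
\begin{equation}
I_i = \min(I_{i-1} + \rho A_i,\; O_{i-1} + c), \qquad O_i = \min(O_{i-1} + \ell_i - \sigma,\; I_i).
\label{IO}
\end{equation}
The right-hand sides are nondecreasing in the earlier totals. Hence a system that declines some of the available resource never processes more than one that takes the same naps and declines nothing. We may therefore allow resource to be declined.

\subsection{Optimal fill-empty profiles}

A \emph{plan} divides the days into \emph{stages} of consecutive days, such that every night between two days of the same stage is short. It also assigns an integer $k \geq 0$ to each stage, which will count the periods of filling in that stage.

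A plan acts on \emph{states} $(\phi, w)$, starting from $(0, t_0)$. Here $\phi/\lambda$ represents the time spent collecting, and $w$ is called the \emph{waste}. Consider a stage made of days $i+1, \dots, j$. Let $A$ be their total length and $D$ the total length of the nights between them, so that $v_j = t_i + A + D$. The stage sends $(\phi, w)$ to $(\bar\phi, \bar w)$, where
\begin{equation}
w' = w + D + k\sigma, \qquad
\bar\phi = \min\{\phi + \lambda\min(A, k\gamma),\; v_j + K - w'\}, \qquad
\bar w = \max\{w',\; t_j - \bar\phi\}.
\label{step}
\end{equation}
Let $W^*$ be the least final waste of any plan.

\begin{theorem}
\label{main}
The maximal output is $r(L - W^*)$. The prescription below turns any plan with final waste $w \leq L$ into a profile with output at least $r(L - w)$. Moreover, $W^*$ is attained by a plan in which every stage has
\begin{equation}
\kappa \leq k \leq \kappa + 3, \qquad \text{where } \kappa = (\lfloor A/H \rfloor - 1)_+ .
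\label{window}
\end{equation}
\end{theorem}

We begin with two properties of Eq.~(\ref{step}). First, say that one state \emph{dominates} another if its $\phi$ is no smaller and its $w$ is no larger. Every stage preserves domination. Second, call $y = \phi + w - t_i$ the \emph{load} of a state at time $t_i$, and $z = \bar\phi + w' - v_j$ the \emph{dusk load} of the stage. With $f = (\bar\phi - \phi)/\lambda$, we have
\begin{equation}
z = y + k\sigma + \lambda f - A = \min\{K,\; y + k\sigma + \lambda\min(A, k\gamma) - A\}, \qquad \bar y = (z - b_j)_+ .
\label{load}
\end{equation}
In particular, every state reached by a plan has load in $[0,K]$.

To prove Eq.~(\ref{window}), let $n = \lfloor A/H \rfloor$. For $k \leq n-1$ we have $z = y + kH - A \leq K - H < 0$. Hence $\bar\phi = \phi + \lambda k\gamma$ and $\bar w = t_j - \bar\phi$, so $k = n-1$ dominates all smaller choices. For $k \geq n+2$ we have $y + kH - A \geq K$. Hence $\bar\phi = \min\{\phi + \lambda A,\, v_j + K - w'\}$, so $k = n+2$ dominates all larger choices. Adjusting the stages from first to last gives Eq.~(\ref{window}), and shows that the minimum $W^*$ exists.

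\emph{Bouts.} A \emph{bout system} is a finite family of disjoint nonempty open intervals in $[0,L]$, called bouts. Its load $Y(t)$ is the left-continuous function that starts at $0$, jumps by $\sigma$ at the start of each bout, grows at rate $\rho\delta(t)$ within bouts, and otherwise falls at unit rate until it reaches $0$. The system is \emph{admissible} if $Y \leq K$ throughout, and \emph{closed} if $Y(L) = 0$.

Let $F(t)$ be the daylight covered by bouts up to time $t$, and put
\begin{equation}
W(t) = t + Y(t) - \lambda F(t).
\label{budget}
\end{equation}
Then $W$ jumps by $\sigma$ at the start of each bout. It grows at unit rate during darkness inside bouts, and also outside bouts while $Y = 0$. At all other times it is constant. Thus $W$ is nondecreasing.

A closed admissible system yields a profile with output at least $r_f F(L)$. To see this, collect only during bouts, nap through each gap of length $\ell \geq \sigma$ that follows a bout, and stay in fill mode during shorter gaps. We claim that $x \leq Y - \sigma$ within every bout. This is true in the first bout, and $x$ and $Y$ grow at the same rate within bouts. If $x$ and $Y$ are the values before a gap of length $\ell$, the content after it is
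\[
(x + \sigma - \ell)_+ \leq (Y - \ell)_+ \quad \text{if } \ell \geq \sigma, \qquad
x \leq Y - \ell \quad \text{if } \ell < \sigma .
\]
The next bout starts with load $(Y - \ell)_+ + \sigma$, which proves the claim. Hence $x \leq c$ at all times. Since the system is closed, the last gap has length at least $Y \geq x + \sigma$, and so everything collected is processed.

\emph{The prescription.} Take a plan with final waste $w_{\rm fin} \leq L$. Going from the first stage to the last, replace $k$ by $0$ whenever $\bar\phi \leq \phi$. Since $y \leq K$, the choice $k = 0$ gives $\bar\phi = \phi$, and hence a dominating state. Each stage now has either $k = f = 0$ or $0 < f \leq \min(A, k\gamma)$. Stages of the first kind receive no bouts.

In a stage of the second kind, join the days into one interval of length $A$, and start with load $y$. Place $k$ bouts of length $f/k$ in this interval, leaving an allowance $A - f$ of rest, by the following rule:
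\begin{quote}
Before each bout, rest until the load is zero or the allowance is used up. Spend any remaining allowance after the last bout.
\end{quote}
A bout that starts from load zero ends at load $\sigma + \rho f/k \leq K$. If a bout starts from a positive load, the allowance has been used up, and all of it was spent lowering the load. The load then rises until dusk, where it equals $y + k\sigma + \rho f - (A - f) = z \leq K$. In every case the load at dusk is $z_+$, and at the next dawn it is $\bar y$. The last sentence also holds when $k = 0$.

Now put the nights within each stage back. A night that falls strictly inside a bout becomes part of it and leaves the load unchanged. Any other night can only lower the load, both then and later. We obtain an admissible system in which $\lambda F(L)$ is the final $\phi$ and $Y(L)$ is at most the final load. By Eq.~(\ref{budget}), $W(L) \leq w_{\rm fin}$, and hence $\lambda F(L) \geq L - w_{\rm fin}$.

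Finally, stop collecting at the first time $t^*$ at which $\lambda F(t^*) = L - w_{\rm fin}$. Then
\[
t^* + Y(t^*) = \lambda F(t^*) + W(t^*) \leq L,
\]
so the truncated system is closed. It yields an output of at least $r(L - w_{\rm fin})$.

\emph{No profile does better.} Take any profile, and let it decline all resource once its intake equals its eventual output. By Eq.~(\ref{IO}) the output is unchanged, and the tank ends empty. In each waking period with positive intake, let a bout run from the first to the last moment of intake. All daylight in these bouts is collected, so the output is $r_f F(L)$.

This time we have $Y \leq x + \sigma$ within every bout. Indeed, a gap of length $\ell$ after a bout contains a nap, so by induction the content after it is at least $(x + \sigma - \ell)_+ \geq (Y - \ell)_+$. Therefore the system is admissible. The same inequality for the last gap shows that it is closed.

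Each night is either contained in a bout or disjoint from all bouts. If a bout contains a long night of length $b$, remove that night, splitting the bout in two. The load just after the night changes from some $Y \geq \sigma$ to $(Y - b)_+ + \sigma \leq Y$. The system thus stays closed and admissible, with the same $F$.

After these removals, define a plan by putting two successive days in one stage when a bout contains the night between them, and letting $k$ be the number of bouts in the stage. No bout covers more than $\gamma$ of daylight, so each stage satisfies
\begin{gather*}
W(v_j) \geq W(t_i) + D + k\sigma, \\
\lambda F(t_j) = \lambda F(v_j) \leq \min\{\lambda F(t_i) + \lambda\min(A, k\gamma),\; v_j + K - W(v_j)\}, \\
W(t_j) \geq \max\{W(v_j),\; t_j - \lambda F(t_j)\}.
\end{gather*}
By induction, the state of the plan dominates $(\lambda F, W)$ after every stage. Hence $W(L) \geq W^*$, and the output is $r(L - W(L)) \leq r(L - W^*)$. This completes the proof of Theorem~\ref{main}.

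When $\sigma = 0$, every stage is a single day, and any $k$ with $k\gamma \geq a_j$ dominates all other choices. If also $c = \infty$, we may take $k = 1$. The bouts are then the days themselves, up to the stopping time, and we recover the theorem of Ref.~\cite{TAN1}.

\subsection{Finding the optimal profile when all nights are long}

The prescription describes a profile by a constant number of values per stage, even when the number of naps is very large. It therefore suffices to compute a plan. We count comparisons, arithmetic operations and taking integer parts as single operations.

\begin{theorem}
\label{fast}
If no night is short, an optimal plan can be found in $O(m \log^2 m)$ operations, for all rates, capacities and switching times.
\end{theorem}

The case $\sigma = 0$ was settled above, so let $\sigma > 0$. Every stage is one day, and we restrict $k$ by Eq.~(\ref{window}). Let $\Phi(u)$ be the largest $\phi$ among the currently reachable states with $w \leq u$. This function is finite on a half-line $[\omega, \infty)$, and we take it to be $-\infty$ elsewhere. Initially $\omega = t_0$ and $\Phi = 0$. After day $m$ we have $\omega = W^*$.

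For day $j$, put $G(k) = \lambda\min(a_j, k\gamma)$ and $h = v_j + K$. Equation~(\ref{step}) first adds $(G(k), k\sigma)$ to the state, then replaces $\phi$ by $\min(\phi, h - w)$, and then replaces $w$ by $\max(w, t_j - \phi)$. These three steps act on $\Phi$ as follows.
\begin{itemize}
\item[(a)] Replace $\Phi(u)$ by $\Phi(u - \kappa\sigma) + G(\kappa)$. Then, for $l = 1,2,3$, replace $\Phi(u)$ by
\begin{equation}
\max\{\Phi(u),\; \Phi(u - \sigma) + g\}, \qquad g = G(\kappa + l) - G(\kappa + l - 1).
\label{raise}
\end{equation}
Because $G$ is concave, this takes the maximum over the four values of $k$.
\item[(b)] Replace $\Phi(u)$ by $\max_{w \leq u} \min\{\Phi(w), h - w\}$. This step is omitted if $K = \infty$.
\item[(c)] Raise $\omega$ to the least $u \geq \omega$ with $u + \Phi(u) \geq t_j$.
\end{itemize}

The function $\Phi$ may have many jumps, but we show that it always has the form
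\begin{equation}
\Phi(u) = S - \sum_i d_i \left\lceil \frac{p_i - u}{\sigma} \right\rceil_+ \qquad (u \geq \omega),
\label{tokens}
\end{equation}
with $O(m)$ terms. We call term $i$ a \emph{token} of mass $d_i > 0$ at position $p_i$. Initially there are no tokens and $S = 0$. A token may be split into two at the same position. Tokens at or below $\omega$ contribute nothing, and are discarded after each move.

The translation in (a) adds $\kappa\sigma$ to $\omega$ and to all positions, and adds $G(\kappa)$ to $S$. To carry out Eq.~(\ref{raise}) with $g > 0$, create a token of mass $g$ at $\omega$. Move the highest $g$ units of mass up by $\sigma$, splitting at most one token, and add $g$ to $S$. Call the resulting function $\Psi$. In terms of the positions before the move,
\begin{align*}
\Psi(u) - \Phi(u) &= \sum_{i \text{ moved},\; p_i + \sigma \leq u} d_i && (u \geq \omega), \\
\Psi(u) - \Phi(u - \sigma) - g &= \sum_{i \text{ not moved},\; p_i + \sigma > u} d_i && (u \geq \omega + \sigma).
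\end{align*}
Let $q \geq \omega$ be the lowest position from which mass moved. Both sums are nonnegative. The first vanishes for $u < q + \sigma$, and the second for $u \geq q + \sigma$. Hence $\Psi$ is the function in Eq.~(\ref{raise}).

To carry out (b), take a highest token, with position $p$ and mass $d$. If $S + p > h$, move the mass $e = \min(d, S + p - h)$ from it down by $\sigma$, subtract $e$ from $S$, and repeat. If no tokens remain, put $p = \omega$ and replace $S$ by $\min(S, h - \omega)$. The process terminates, since every move but the last lowers a whole token by $\sigma$.

Each of these changes affects $\Phi(w)$ only for $w \geq p$, where the old and new values are both at least $h - w$. So $\min\{\Phi(w), h - w\}$ never changes, and neither does the result of (b). At termination, $\Phi(w) \leq h - w$ for $w \leq p$, and $\Phi$ is constant from $p$ on. This $\Phi$ is fixed by (b), and so it is the required function. The maximum in (b) is attained at $w = \min(u,p)$.

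Step (c) only changes $\omega$. This proves Eq.~(\ref{tokens}), and shows that at most $7m$ tokens are ever created.

We recover an optimal plan by recording the values $q$ and the terminal values $p$, and running backwards from $u = W^*$. At (c), keep $u$. At (b), replace $u$ by $\min(u,p)$. At Eq.~(\ref{raise}), if $u \geq q + \sigma$, subtract $\sigma$ from $u$ and count one extra bout. At the translation, subtract $\kappa\sigma$. Each day receives $\kappa$ bouts plus its extra bouts. By concavity of $G$, this choice gains at least as much as the steps selected in the backward pass.

It remains to bound the work. Group the tokens into \emph{buckets}, according to the interval $[l\sigma, (l+1)\sigma)$ containing their position. Store each bucket as a balanced search tree ordered by the residue $\pi_i = p_i \bmod \sigma$, with ties broken by order of creation. Note that no move changes a residue. Keep the buckets, from that of $\omega$ upward and including empty ones, in another balanced tree, so that the index of a bucket is its rank plus a common offset. Keep also one tree of all tokens, ordered by residue. All trees record the size and mass of each subtree. Searching, inserting, deleting, splitting and concatenating each cost $O(\log m)$.

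In (a), the translation changes the offset. The upward move splits one bucket and inserts its upper part as a new bucket just above it, which shifts all higher buckets automatically. Thus $O(m)$ buckets are created in all.

In (b), token $i$ of the top bucket moves down entirely if and only if $S - \mu_i + p_i \geq h$, where $\mu_i$ is the mass of this token and all tokens above it. These tokens form an upper segment of the bucket, which one search finds. We split off the segment and merge it into the next bucket, or discard it if there is none. Tokens that land at or below $\omega$ are deleted one at a time, and a partly moved token is handled by one insertion. Each such round either removes the top bucket or is the last round of its day. Hence there are $O(m)$ rounds.

For (c) we maintain the value $\Phi(\omega)$, which upward and downward moves leave unchanged. If there are no tokens, the new $\omega$ is $\max(\omega, t_j - S)$. Otherwise let $p$ be the lowest position. On $[\omega, p]$, the function $u + \Phi(u)$ differs by a constant from $u + \sum_i d_i \lfloor (u - \pi_i)/\sigma \rfloor$. For $u = l\sigma + \pi$ with $0 \leq \pi < \sigma$, the latter equals
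\[
l\Big(\sigma + \sum_i d_i\Big) + \pi - \sum_{\pi_i > \pi} d_i .
\]
One division and one search in the tree of all tokens suffice to evaluate this increasing function, or to find where it first reaches a given value. If the point we seek is at most $p$, it is the new $\omega$. If not, advance $\omega$ to $p$, delete the tokens there and any buckets passed, and repeat. Each repetition deletes a token, so there are $O(m)$ repetitions overall.

Everything except the merges therefore costs $O(m \log m)$. For the merges we use the argument of Ref.~\cite{FT} (see also \cite{IO}), which we include for completeness. If two sets interleave in $n$ maximal runs, they can be merged with $O(n)$ splits and concatenations. For the analysis, number all tokens ever created $1, \dots, N$ in the order used by the trees. Define a potential as the sum of $\log_2$ of the differences between consecutive numbers within each bucket. It is nonnegative and starts at zero. A split does not raise it, and an insertion or deletion raises it by at most $\log_2 N$.

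A merge with $n$ runs creates differences $g_1, \dots, g_{n-1}$ between successive runs. For each $i \leq n-2$ it removes a difference of at least $g_i + g_{i+1} \geq 2\sqrt{g_i g_{i+1}}$. The potential thus falls by at least $n - 2 - \log_2 N$. All merges together have $O(m \log m)$ runs, and cost $O(m \log^2 m)$. This proves Theorem~\ref{fast}.

All positions and masses are integer combinations of the finite numbers among $\sigma$, $K$, $\lambda\gamma$, $\lambda a_j$, $t_j$, $v_j$, and have magnitude $O(\lambda L + m\sigma)$. For rational input, the algorithm is therefore also polynomial in the number of bits.

\subsection{Short nights}

With short nights, a plan must also choose which nights to stay awake through.

\begin{theorem}
\label{general}
Suppose that the lengths of the $m_s$ short nights have $R \leq 2^{m_s}$ distinct subset sums. Then an optimal plan can be found in $R\, m^{O(1)}$ operations. For every availability profile and every $\varepsilon > 0$, a profile whose output is within $\varepsilon r \sigma$ of the maximum can be found in a number of operations polynomial in $m$ and $1/\varepsilon$.
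\end{theorem}

We may assume $\sigma > 0$. Let $\mathcal{L}_0 = \{(0,t_0)\}$. To form $\mathcal{L}_j$, apply each allowed stage $i+1, \dots, j$, with each $k$ in Eq.~(\ref{window}), to each state of $\mathcal{L}_i$. Then sort the results, and remove duplicates and dominated states. The least waste in $\mathcal{L}_m$ is $W^*$.

Any two states with the same waste are comparable, and so are any two states of load zero. Hence the states of $\mathcal{L}_i$ have distinct wastes, and at most one has load zero. Call its waste $\omega_i$.

A stage that ends with positive load has $\bar w = w'$. Tracing a state of $\mathcal{L}_j$ back to the last time $t_i$ at which its load was zero, we find that its waste is $\omega_i + N\sigma$ plus a subset sum of short nights. Here $N$ is the sum of the $k$ used since $t_i$. Equation~(\ref{window}) gives $|k - A/H| \leq 3$, so $N$ is within $3m$ of $(a_{i+1} + \dots + a_j)/H$. Hence $|\mathcal{L}_j| \leq (m+1)(6m+1)R$, which proves the first claim.

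For the second claim, round each short night up to a multiple of $\varepsilon\sigma/m$. Keep Eq.~(\ref{step}) as it is, but add $(-\xi, \xi)$ to the state after each stage, where $\xi$ is the total rounding of the nights within that stage. Such a shift preserves the load and commutes with Eq.~(\ref{step}). So the final waste of each plan rises by between $0$ and $\varepsilon\sigma$. The count above now applies to the rounded lengths, for which $R \leq m\lceil m/\varepsilon \rceil + 1$. We obtain a plan whose true waste is at most $W^* + \varepsilon\sigma$, and Theorem~\ref{main} completes the proof.

We next show that even slightly short nights make the exact problem hard, whatever the tank.

\begin{theorem}
\label{hard}
Fix rational rates, rational switching times with $\sigma > 0$, a rational or infinite capacity, and $\theta \in (0,1)$. Consider availability profiles whose endpoints are rationals written in binary, and whose nights all last at least $\theta\sigma$. Deciding whether the maximal output is at least a given rational is NP-complete.
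\end{theorem}

A plan satisfying Eq.~(\ref{window}) is a certificate, so the problem is in NP. We reduce from Subset Sum, which is NP-complete \cite{KARP}: given positive rationals $s_1, \dots, s_n$ and $0 < \beta \leq \sum_i s_i$, decide whether some set $I$ has $s(I) := \sum_{i \in I} s_i = \beta$. In both constructions below, $t_0 = 0$ and the profile consists of $n$ blocks. Each block ends in a long night, so no stage crosses from one block to the next.

\emph{A finite tank.} Fix a positive rational $\alpha \leq \min\{(1-\theta)\sigma,\, \sigma/4,\, \gamma/4,\, c/4\}$. Scale the instance so that $\eta := 2\sum_i s_i = \alpha/10$. With $s = s_i$, block $i$ consists of three days, each followed by a night, of the following lengths:
\[
\begin{array}{c|c|c|c}
 & \text{first} & \text{second} & \text{third} \\ \hline
\text{day} & \alpha + s/\lambda & \gamma + \rho\alpha + \eta - s - s/\lambda & \alpha \\
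\text{night} & \sigma - \alpha & \sigma - \alpha + s & K - \eta
\end{array}
\]
Its total length is $\phi_0 + w_0$, where $\phi_0 = \lambda(\gamma + \alpha)$ and $w_0 = 3\sigma - \alpha$. Lengthen the very last night by $2\beta$, so that $L = n(\phi_0 + w_0) + 2\beta$. We claim that $W^* \leq n w_0 + \beta$ if and only if some $I$ has $s(I) = \beta$.

Consider two ways to plan a block, each having two stages with $k = 1$. Choice $P$ joins the second and third days, and choice $Q$ joins the first and second. In each case the joined days have more than $\gamma$ of daylight and the single day has less. If the block starts with a load $y \leq \eta - 2s$, then Eq.~(\ref{load}) gives the loads
\[
\begin{array}{c|c|c|c}
 & \text{dusk of first stage} & \text{next dawn} & \text{dusk of second stage} \\ \hline
P & y + \sigma + \rho(\alpha + s/\lambda) & y + \alpha + \rho(\alpha + s/\lambda) & y + K - \eta + 2s \\
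Q & y + K - \lambda\alpha - \eta + s & y + c - \rho\alpha - \eta & y + K - \eta
\end{array}
\]
All entries lie in $[0,K]$, so neither truncation in Eq.~(\ref{load}) acts. Thus $Q$ adds $(\phi_0, w_0)$ to the state and preserves the load, while $P$ adds $(\phi_0 + s, w_0 + s)$ and raises the load by $2s$. If $s(I) = \beta$, use $P$ on $I$ and $Q$ elsewhere. The lengthening of the last night absorbs the accumulated load $2\beta$ exactly, and the final waste is $n w_0 + \beta$.

Conversely, take any plan, and let $(\Delta\phi, \Delta w)$ be the change of state over a block. Call the block \emph{good} if $\Delta\phi \geq \phi_0 - \alpha/2$. We show that a good block uses $P$ or $Q$.

The load at the end of a block is at most $\eta$, or $\eta - 2\beta$ for the last block. Hence $\Delta\phi + \Delta w \leq \phi_0 + w_0 + \eta$. A good block therefore has
\[
\Delta w \leq w_0 + \eta + \alpha/2 < 3\sigma, \qquad \Delta\phi > \lambda\gamma .
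\]
The first inequality shows that its values of $k$ sum to at most $2$, and the second that they sum to at least $2$. The block is not a single stage, since that would give $\Delta w \geq 4\sigma - 2\alpha > 3\sigma$.

Suppose that one of its stages has $k = 0$. Such a stage does not raise $\phi$. It cannot contain the second day, because the other two days together are shorter than $\gamma$. So it is the first or the third day alone. The remaining two days run from a dawn $t$ to a dusk $v$, with $v - t \leq \sigma + \gamma + \rho\alpha + \eta$. The state $(\phi, w)$ at time $t$ has $\phi + w \geq t$, and the stage ending at $v$ has $\bar\phi \leq v + K - w - 2\sigma$. Therefore
\[
\Delta\phi \leq v - t + K - 2\sigma \leq \phi_0 - \alpha + \eta,
\]
and the block is not good. It follows that a good block has exactly two stages, both with $k = 1$, as asserted.

Consequently every block, good or not, has $\Delta\phi \leq \phi_0 + s_i$. Now suppose that the final waste is at most $n w_0 + \beta$. Since the final load is nonnegative, the final $\phi$ is at least $n\phi_0 + \beta$. One block that is not good would make it at most $n\phi_0 + \eta/2 - \alpha/2$, so all blocks are good. Let $I$ be the set of blocks that use $P$. By Eq.~(\ref{step}), the final state has $\phi \leq n\phi_0 + s(I)$ and $w \geq n w_0 + s(I)$. Hence $s(I) = \beta$.

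\emph{An unlimited tank.} We may assume that every $s_i$ lies in $[\theta\sigma, \sigma)$. To arrange this, take a large $M > \sum_i s_i$, replace each $s_i$ by the two numbers $M + s_i$ and $M$, replace $\beta$ by $nM + \beta$, and rescale. We again write $n$ for the number of items.

Put $\Lambda = (n + 2/\rho)\sigma$. Block $i$ consists of a day $\Lambda$, a night $s_i$, a day $s_i/\lambda$, and a night $\sigma$. Let
\[
\phi_1 = n\lambda\Lambda + \sum_i s_i, \qquad w_1 = n\sigma + \sum_i s_i .
\]
Lengthen the last night so that $L = \phi_1 + w_1 - 2\beta$, which is possible because $n\rho\Lambda \geq 2\beta$. We claim that $W^* \leq w_1 - \beta$ if and only if some $I$ has $s(I) = \beta$.

Given such an $I$, make each block outside $I$ a single stage with $k = 1$. In each block of $I$, give $k = 1$ to the first day and $k = 0$ to the second. The stage containing a day $\Lambda$ has dusk load at least $\sigma + \rho\Lambda \geq 3\sigma$, so the load stays positive until the last night. The final state has $\phi = \phi_1 - \beta$ and $w = \max(w_1 - \beta, L - \phi) = w_1 - \beta$.

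Conversely, a final waste of at most $w_1 - \beta$ forces $\phi \geq \phi_1 - \beta$. The days in stages with $k = 0$ therefore have total length at most $\beta/\lambda < \Lambda$. They must be the second days of a set $I$ of blocks with $s(I) \leq \beta$. Every block adds at least $\sigma$ to the waste. A block outside $I$ adds at least $\sigma + s_i$, since it either has its short night within a stage or has two stages with $k \geq 1$. Hence $w_1 - s(I) \leq w_1 - \beta$, and so $s(I) = \beta$. This proves Theorem~\ref{hard}.

Both reductions use $O(n)$ short nights. An exact algorithm that is subexponential in $m_s$ and otherwise polynomial would therefore give one for Subset Sum that is subexponential in $n$.

\subsection{Examples of optimal fill-empty profiles}

Consider $m$ equal cycles, with $t_0 = 0$, $a_j = a$, $b_j = b \geq \sigma > 0$, and $L = m(a+b)$.

First let $b \geq K$, so that one night suffices to empty a full tank. Every dawn load is then zero, and the days decouple. By Eq.~(\ref{step}), the maximal output is
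\begin{equation}
m r_f \max_{k \geq 0} \min\left\{a,\; k\gamma,\; \frac{a + K - k\sigma}{\lambda}\right\}.
\end{equation}
For $k = 1$ the third entry is a weighted mean of $a$ and $\gamma$, so the minimum is $\min(a, \gamma)$. A larger $k$ does strictly better if and only if $a > \gamma + \sigma$. A daytime nap thus pays precisely when the day is longer than one filling of the tank plus one round trip.

Next let the tank be large and the night too brief to process a full day's intake:
\[
c \geq \lambda a + b, \qquad b < \sigma + \rho a .
\]
Then $\nu = (a+b)/(\lambda a + \sigma)$ is less than $1$. We claim that
\begin{equation}
W^* = \min\{\sigma\lceil m\nu \rceil,\; L - \lambda a \lfloor m\nu \rfloor\}.
\label{periodic}
\end{equation}
A plan whose values of $k$ sum to $N$ has $w \geq N\sigma$ and $w \geq L - \phi \geq L - \lambda a N$. Considering $N \geq m\nu$ and $N \leq m\nu$ separately gives the lower bound.

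To attain it, take $k = 1$ when the dawn load is less than $a + b$, and $k = 0$ otherwise. A working day has dusk load below $a + b + \sigma + \rho a \leq K$, and raises the dawn load by $\sigma + \rho a - b > 0$. A resting day lowers the dawn load by $a + b$. Neither truncation in Eq.~(\ref{load}) acts. If $N_j$ of the first $j$ days are working days, the load is
\[
N_j(\lambda a + \sigma) - j(a+b) \in [0, \lambda a + \sigma).
\]
Hence $N_j = \lceil j\nu \rceil$, and the final waste is $\sigma\lceil m\nu \rceil$. If $m\nu$ is an integer, the two entries of Eq.~(\ref{periodic}) agree. Otherwise, dropping the last working day attains the second entry.

The maximal output per cycle therefore tends to $r_f a \nu$. This rate is reached by sleeping through a fraction $1 - \nu$ of the days, spread as evenly as possible. Such sequences are familiar from optimal routing in queues \cite{HAJEK}. By contrast, a plan that works on every day has waste at least $m\sigma$, and falls short of the optimum by an amount linear in $m$. The example of Section II has $\nu = 2/3$.

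\section{Conclusions and Future Research}

We have determined the optimal fill-empty profiles of a tank with any capacity and any switching time, for constant rates and a given on-off resource. The difficulty of finding them depends on how the nights compare with the round-trip switching time. If all nights are at least that long, it never helps to stay awake through one, and the optimum can be found in nearly linear time. If slightly shorter nights are allowed, choosing which of them to sleep through encodes Subset Sum, although the optimum can still be approximated closely.

A switching time also changes the behavior that the model predicts. In Ref.~\cite{TAN1}, any number of microsleeps can make up for insufficient nights at no cost. Here each one has a price, and in our second periodic example it is better to sleep through whole days.

Our algorithms use the entire availability profile, whereas the rule of Ref.~\cite{TAN1} needs only the present availability, the content of the tank and the deadline. It remains to determine how much output is lost when the future is unknown and $\sigma > 0$. We have also not treated graded availability, or the systems of interacting tanks proposed in Ref.~\cite{TAN1}.

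\end{document}
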